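\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{prc}{Procedure}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\ag}{^{ag}}
\newcommand{\md}{^{md}}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}

\title{An Exactly Optimal Accelerated\\ Alternating Direction Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a multirate accelerated alternating direction method of multipliers (MADMM)
for convex composite optimization with linear constraints. The number of gradient
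evaluations of the smooth component and the number of proximal steps on the nonsmooth
component are prescribed independently. For every pair of budgets, we prove an error bound
in closed form and a lower bound for all deterministic methods that coincides with it,
constants included. This determines the minimax error of the two problem classes for which
accelerated linearized ADMM was designed. We also give a variant that solves no least
squares subproblems and still uses the optimal order of proximal steps.
\end{abstract}

\section{Introduction}
Let $\cX$, $\cW$ and $\cY$ be finite dimensional Euclidean spaces. We study the affine
equality constrained composite optimization (AECCO) problem of Ouyang, Chen, Lan and
Pasiliao \cite{OCLP},
\begin{equation}\label{AECCO}
 f^*:=\min_{x\in X,\,w\in\cW}\ G(x)+F(w)\quad\text{s.t.}\quad Bw-Kx=b .
\end{equation}
Here $X\subseteq\cX$ is closed and convex, $B$ and $K\ne0$ are linear operators, and $F$ is
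closed, proper and convex. The function $G:\cX\to\mathbb R$ is convex with an $L$-Lipschitz
gradient, so that \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{smooth}
 G(u)-G(u')\le\ip{\nabla G(u)}{u-u'}-\tfrac1{2L}\|\nabla G(u)-\nabla G(u')\|^2,
 \quad\forall u,u'\in\cX .
\end{equation}
We access $F$ through the \emph{$w$-step}
\begin{equation}\label{wstep}
 \min_{w\in\cW}\ F(w)+\tfrac\rho2\|Bw-b-\zeta\|^2,\qquad \zeta\in\cY,\ \rho>0,
\end{equation}
which is assumed to have a solution. For $B=I$ and $b=0$, this step is the proximal
mapping of $F$, and \eqref{AECCO} reduces to what \cite{OCLP} calls the unconstrained
composite optimization (UCO) problem,
\begin{equation}\label{UCO}
 \min_{x\in X}\ f(x):=G(x)+F(Kx).
\end{equation}
Total variation reconstruction and the overlapping group LASSO are standard examples. Our
question is how accurately these problems can be solved with $n$ gradients and $N$
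$w$-steps.

\subsection{Notation and terminology}
We fix an initial point $x_0\in X$ and assume that an optimal solution $(w^*,x^*)$ satisfies
\begin{equation}\label{radii}
 \|x_0-x^*\|\le R\quad\text{and}\quad\|K(x_0-x^*)\|\le R_K
\end{equation}
for given $R,R_K>0$. For UCO, $F$ is assumed to be $M$-Lipschitz, and the error of $x\in X$
is $f(x)-f^*$. For AECCO, $F$ need not be Lipschitz, $M>0$ is a prescribed weight, and the
error of $(w,x)\in\cW\times X$ is
\begin{equation}\label{gap}
 \operatorname{gap}_M(w,x):=G(x)+F(w)-f^*+M\|Bw-Kx-b\| .
\end{equation}
This is the gap function of \cite[Section 2.1]{OCLP} over the dual ball of radius $M$.

\begin{dfn}\label{defMethod}
An \emph{$(n,N)$-method} is a deterministic algorithm that knows $X,K,B,b,x_0$ and
$L,R,R_K,M$. It makes at most $n$ calls returning $G$ and $\nabla G$ at a point of $\cX$,
and at most $N$ calls returning a solution $w$ of \eqref{wstep} together with $F(w)$. The
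order and the arguments of the calls may be adaptive, and all other computation is free.
The \emph{minimax error} is the infimum, over such methods, of the supremum of the output
error over all instances, of any dimension, with the given $L,R,R_K,M$.
\end{dfn}

For $n\ge1$, define $a_0,\dots,a_n>0$ and $A_k:=a_0+\dots+a_k$ (with $A_{-1}:=0$) by
\begin{equation}\label{ak}
 a_k^2=2A_k\quad(0\le k<n),\qquad a_n^2=A_n=:\Theta_n .
\end{equation}
Then $a_0=2$, $a_n\ge2$, and $(a_k-1)^2=a_{k-1}^2+1$ for $0<k<n$. Hence $a_{n-1}\ge n+1$ and
\begin{equation}\label{Theta}
 2(\Theta_n-1)=a_{n-1}^2+2a_n-2>(n+1)^2 .
\end{equation}
For $H\succeq0$ we write $\ip uv_H:=\ip{Hu}v$ and $\|u\|_H^2:=\ip uu_H$.

\subsection{Accelerated ADMM and gradient sliding}
An iteration of the accelerated ADMM (AADMM) of \cite{OCLP} uses one gradient, one $w$-step
and one \emph{$x$-step}. The $x$-step minimizes over $X$ a quadratic with Hessian
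$\eta I+(1-\chi)\theta K^*K$, where $\chi\in\{0,1\}$. It is a least squares problem for
$\chi=0$ and a projection for $\chi=1$. Let $D_X$, $D_{X,K}$ and $D_Y$ be the diameters of
$X$, $KX$ and $Y:=\operatorname{dom}F^*$. By \cite[Section 2.3]{OCLP}, the UCO error after
$t$ iterations is at most
\begin{equation}\label{oldUCO}
 \frac{2LD_X^2}{t(t+1)}+\frac{2D_Y}{t+1}\big[\chi\|K\|D_X+(1-\chi)D_{X,K}\big].
\end{equation}
Moving a linear function from $F$ to $G$ makes $0\in Y$, so we may take $M\le D_Y$,
$R\le D_X$ and $R_K\le D_{X,K}$ in comparisons. For AECCO with a Lagrange multiplier $y^*$,
the bounds of \cite[Section 2.4]{OCLP} on the primal and feasibility residuals are
\begin{equation}\label{oldAECCO}
 \frac{2LR^2}{t(t+1)}+\frac{R_\chi^2}{2t}\qquad\text{and}\qquad
 \frac{4\sqrt LR}{t\sqrt{t+1}}+\frac{2\sqrt2R_\chi+4\|y^*\|}{t},
\end{equation}
where $R_\chi:=\chi\|K\|R+(1-\chi)R_K$.

The orders in $t$ are known to be optimal. Ouyang and Xu \cite{OX} proved lower bounds for
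methods that access $K$ through products, which covers $\chi=1$. Woodworth and Srebro
\cite{WS} proved an $\Omega(1/t)$ bound for proximal oracles, and Li and Lin \cite{LL}
transferred it to ADMM-type methods. These bounds leave the constants open, and faster
orders need extra assumptions such as strong convexity \cite{Xu,CSR}. On the other hand,
gradient sliding \cite{Lan} allows gradients to be skipped. The sliding methods of Lan and
Ouyang \cite{LO} and of Lan, Ouyang and Zhou \cite{LOZ} reach accuracy $\varepsilon$ with
$O(\sqrt{L/\varepsilon})$ gradients and $O(\sqrt{L/\varepsilon}+\|K\|/\varepsilon)$ inner
iterations, omitting distances.

\subsection{Exactly optimal methods}
Upper and lower bounds that agree exactly are available in several related settings.
\begin{enumerate}
\item[1)] \emph{Smooth minimization.} The optimized gradient method (OGM) \cite{DT,KF} has
error at most $LR^2/(2\Theta_n)$, and Drori \cite{Dro} proved that this is optimal.
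\item[2)] \emph{Composite minimization.} The closest result to ours is due to Jang, Das
Gupta and Ryu \cite{JDR}. Their method OptISTA minimizes $G+h$ to the optimal accuracy
$LR^2/(2(\Theta_n-1))$ with $n$ gradients and $n$ proximal steps on $h$; see \cite{UTDT} for
the strongly convex case. For \eqref{UCO}, it would need the proximal mapping of
$F(K\,\cdot)$ restricted to $X$, which is the operation that ADMM is meant to avoid.
\item[3)] \emph{Prescribed splitting schemes.} Nguyen et al.\ \cite{NSJM} found exact
worst-case rates of Douglas--Rachford and Davis--Yin splitting. Chen et al.\ \cite{CSYZZ}
found the exact minimax KKT residual among linear-span schemes built on the linearized
ADMM mapping.
\end{enumerate}
We know of no earlier exact formula for the minimax error of \eqref{AECCO} or \eqref{UCO}.

\subsection{Contribution of the paper}
Firstly, we prove in Theorem \ref{thmExact} that for all $n,N\ge1$ the minimax errors are
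\begin{equation}\label{main}
 \frac{LR^2}{2(\Theta_n-1)}+\frac{MR_K}{2N+1}\ \text{ for UCO},\qquad
 \frac{LR^2}{2(\Theta_n-1)}+\frac{MR_K}{2N}\ \text{ for AECCO}.
\end{equation}
Both are attained by an explicit method, MADMM, with at most $n+N$ $x$-steps of the kind
used by AADMM with $\chi=0$. No boundedness of $X$ is needed. Thus \eqref{main} sharpens
\eqref{oldUCO} as far as possible, and it describes all pairs of budgets that suffice for
a given accuracy. Either budget may be the smaller one. In particular, the required number
of $w$-steps is of order $MR_K/\varepsilon$, whatever $L$ is.

Secondly, AADMM obtains the constant $R_K$, rather than the possibly much larger $\|K\|R$,
only by solving least squares problems. For UCO, Theorem \ref{thmThree} keeps the
$O(MR_K/\varepsilon)$ count of $w$-steps using only projections and products with $K$ and
$K^*$, while retaining the gradient and operator complexity of sliding.

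The scope of these results is as follows. The budgets are fixed in advance, and the lower
bounds concern deterministic methods in high dimension. The first term of \eqref{main} uses
smoothness of $G$ on all of $\cX$, as in \cite{JDR}, whereas \cite{OCLP} assumes it only on
$X$. Under that weaker assumption our upper bounds hold with $2LR^2/(n(n+1))$ as the first
term (Lemma \ref{lemX}), and we do not claim that this term is exact. When only $\|K\|$ is
bounded instead of $R_K$, our upper and lower bounds differ by a factor of at most $1.62$.

\section{A multirate accelerated ADMM framework}
MADMM treats each component of the objective by its own \emph{procedure}. A procedure has
finitely many stages, with weights $\beta_k>0$ that sum to one. We divide $(0,1]$ into
consecutive half-open intervals $I_k$ of lengths $\beta_k$. In stage $k$, the procedure
\emph{posts} a convex quadratic function $q_k$ and later \emph{receives} a point
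$p_k\in X$, which it may use in subsequent stages. Algorithm \ref{algM} runs several
procedures on the common refinement of their partitions.

\begin{alg}[MADMM framework]\label{algM}
Let $0=\vartheta_0<\dots<\vartheta_T=1$ be the endpoints of the intervals of all
procedures, and let each procedure post its first function. For $j=1,\dots,T$:
\begin{enumerate}
\item ($x$-step) Let $x_j$ minimize over $X$ the sum of the currently posted functions.
\item Each procedure whose current interval $I_k$ ends at $\vartheta_j$ receives
\[
 p_k=\frac1{\beta_k}\sum_{i:\ \vartheta_i\in I_k}(\vartheta_i-\vartheta_{i-1})x_i
\]
and moves to its next stage, if there is one.
\end{enumerate}
Output $x\ag=\sum_{j=1}^T(\vartheta_j-\vartheta_{j-1})x_j$.
\end{alg}

The procedure for $G$ uses the constants $A:=\Theta_n$, $\kappa:=1-1/A$,
$T_k:=A-A_{k-1}$ for $0\le k\le n$, $\sigma_{n+1}:=0$, and
\begin{align*}
 \sigma_k&:=\frac{T_{k-1}+T_k}{2\kappa},\qquad \lambda_k:=\sigma_k-\sigma_{k+1}
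 &&(1\le k\le n),\\
 \ell_k&:=\frac{A^2-T_k^2}{A-1}-(T_k-\sigma_{k+1})^2&&(0\le k\le n),\\
 \tau_k&:=\frac{\lambda_k^2+\ell_{k-1}+\ell_k}{2\lambda_k}&&(1\le k\le n).
\end{align*}
The $\lambda_k$ are positive and sum to $\sigma_1=A$. Lemma \ref{lemScalar} will show that
$\tau_k>0$.

\begin{prc}[Gradient steps]\label{prcG}
Use the weights $\beta_k=\lambda_k/A$. Set $x\md_0=x_0$ and $U_{-1}=S_0=s_0=0$. In stage
$k=1,\dots,n$, compute
\[
 g_{k-1}=\frac\kappa L\nabla G(x\md_{k-1}),\quad U_{k-1}=U_{k-2}+a_{k-1}g_{k-1},\quad
 c_k=x_0-U_{k-1}-S_{k-1}+\frac{\ell_{k-1}}{\lambda_k}s_{k-1},
\]
and post $q_k(x)=\frac{L}{2\kappa\tau_k}\|x-c_k\|^2$. On receiving $p_k$, set
$s_k=(c_k-p_k)/\tau_k$ and $S_k=S_{k-1}+\lambda_ks_k$, and define $x\md_k$ by
\begin{equation}\label{xmd}
 A_kx\md_k=A_{k-1}\big(x\md_{k-1}-g_{k-1}/\kappa\big)+a_k\big(x_0-U_{k-1}/\kappa-S_k\big).
\end{equation}
\end{prc}

The procedure for $F$ uses a penalty $\rho>0$ and an operator $H\succeq K^*K$, and we put
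$P:=H-K^*K$. Unless stated otherwise, $H=\chi\|K\|^2I+(1-\chi)K^*K$, so that
$\|x_0-x^*\|_H\le R_\chi$. The relaxation parameters and their sum $m$ are
\[
 (\omega_0,\dots,\omega_N)=
 \begin{cases}
 (1,2,\dots,2),\quad m=2N+1,&\text{for UCO }(N\ge0),\\
 (1,2,\dots,2,1),\quad m=2N,&\text{for AECCO }(N\ge1).
 \end{cases}
\]

\begin{prc}[$w$-steps]\label{prcF}
Use the weights $\beta_t=\omega_t/m$. Set $\xi_0=Kx_0$ and $z_0=x_0$. In stage
$t=0,\dots,N$, post $q_t(x)=\frac\rho2\|Kx-\xi_t\|^2+\frac\rho2\|x-z_t\|_P^2$. On receiving
$p_t$, set
\[
 \zeta_t=\xi_t+\omega_t(Kp_t-\xi_t),\qquad z_{t+1}=z_t+\omega_t(p_t-z_t),
\]
and, if $t<N$,
\[
 w_{t+1}\in\argmin_{w}F(w)+\tfrac\rho2\|Bw-b-\zeta_t\|^2,\qquad
 \xi_{t+1}=2(Bw_{t+1}-b)-\zeta_t .
\]
For AECCO, also output $w\ag=\frac1N\sum_{t=1}^Nw_t$.
\end{prc}

By MADMM we mean Algorithm \ref{algM} with these two procedures. It uses $n$ gradients, $N$
$w$-steps and $T\le n+N$ strongly convex $x$-steps. In Procedure \ref{prcF},
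\begin{equation}\label{gradq}
 \nabla q_t(x)=\rho H(x-z_t)+\rho K^*(Kz_t-\xi_t).
\end{equation}
The last term vanishes for $t=0$, and $Kz_{t+1}$ is a combination of $Kz_t$ and $Kp_t$.
Hence for $\chi=1$ every $x$-step is a projection, and $N$ products with each of $K$ and
$K^*$ suffice.

Several ingredients come from earlier work. Passing an average of inner iterates to an outer
method is the device of gradient sliding \cite{Lan,LO}, although here neither procedure is
nested in the other. Procedure \ref{prcF} is Peaceman--Rachford splitting \cite{LM}, that is,
fully over-relaxed ADMM \cite{EB}, with a half step at one or both ends; the benefit of
over-relaxation for ergodic constants appears in \cite{CP}. If all $s_k$ vanish, then
\eqref{xmd} is OGM. Procedure \ref{prcG} has the constant of OptISTA, but it outputs an
\emph{average} of the $p_k$ and compares all of them with a single point $x$. These two
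properties allow it to be combined with Procedure \ref{prcF} without loss.

\subsection{Gap functions}
To each procedure we attach the gap function
\[
 Q(x):=\sum_k\beta_k\ip{\nabla q_k(p_k)}{p_k-x},
\]
written $Q_G$ for Procedure \ref{prcG} and $Q_F$ for Procedure \ref{prcF}. The next
proposition is the only place where the procedures interact.

\begin{pro}\label{proGap}
In Algorithm \ref{algM}, $x\ag=\sum_k\beta_kp_k$ for every procedure. The sum of the gap
functions of all procedures is nonpositive on $X$.
\end{pro}
\begin{proof}
The first claim follows from the definition of $p_k$. Fix $x\in X$. For a convex quadratic
$q$, the function $p\mapsto\ip{\nabla q(p)}{p-x}$ is convex. By Jensen's inequality,
\[
 \beta_k\ip{\nabla q_k(p_k)}{p_k-x}\le
 \sum_{j:\ \vartheta_j\in I_k}(\vartheta_j-\vartheta_{j-1})\ip{\nabla q_k(x_j)}{x_j-x}.
\]
Summing over all stages and procedures, the right side becomes
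$\sum_j(\vartheta_j-\vartheta_{j-1})\ip{\nabla\bar q_j(x_j)}{x_j-x}$, where $\bar q_j$ is
the function minimized in the $j$-th $x$-step. Each term is nonpositive by optimality of
$x_j$.
\end{proof}

\subsection{Main estimations}
We now bound each component of the objective by its own gap function. The estimates hold
for arbitrary received points, with $x\ag$ denoting their weighted average. We begin with
the constants of Procedure \ref{prcG}.

\begin{lem}\label{lemScalar}
We have $\ell_0=\ell_n=0$, $\ell_k\ge0$ for all $k$, and
\begin{equation}\label{ell}
 \ell_k-\ell_{k-1}=\lambda_k(\sigma_k+\sigma_{k+1}-2T_k),\qquad1\le k\le n .
\end{equation}
\end{lem}
\begin{proof}
Since $T_0=\sigma_1=A$ and $T_n^2=a_n^2=A$, we get $\ell_0=\ell_n=0$. The definition of
$\sigma_k$ gives
\[
 (T_{k-1}-\sigma_k)^2-(T_k-\sigma_k)^2=(T_{k-1}^2-T_k^2)\Big(1-\frac1\kappa\Big)
 =-\frac{T_{k-1}^2-T_k^2}{A-1}.
\]
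Thus $\ell_k-\ell_{k-1}=(T_k-\sigma_k)^2-(T_k-\sigma_{k+1})^2$, which is \eqref{ell}. For
$0<k<n$ we have $T_k-\sigma_{k+1}=(Aa_k/2-T_k)/(A-1)$. Substituting $T_k=A-A_{k-1}$ and
$a_k^2=2(A_{k-1}+a_k)$ yields
\[
 \frac{(A-1)^2}{A}\,\ell_k=A^2-A-T_k^2-\frac{Aa_k^2}4+a_kT_k
 =A\Big(\frac32A_{k-1}+\frac{a_k}2-1\Big)-A_{k-1}A_k .
\]
This is nonnegative because $A\ge A_k$ and $a_k\ge2$.
\end{proof}

\begin{lem}\label{lemG}
Procedure \ref{prcG} satisfies
\begin{equation}\label{estG}
 G(x\ag)-G(x)\le Q_G(x)+\frac{L\|x_0-x\|^2}{2(\Theta_n-1)},\qquad\forall x\in X .
\end{equation}
\end{lem}
\begin{proof}
Firstly, we show that $x\ag=x\md_n$. From $p_k=c_k-\tau_ks_k$,
\begin{equation}\label{pk}
 \lambda_kp_k=\lambda_k\Big(x_0-U_{k-1}-S_{k-1}-\frac{\lambda_k}2s_k\Big)-d_k,\qquad
 d_k:=\frac{\ell_{k-1}+\ell_k}2s_k-\ell_{k-1}s_{k-1}.
\end{equation}
In $Ax\ag=\sum_k\lambda_kp_k$, the coefficient of $x_0$ is therefore $A$, and that of $-g_i$
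$(0\le i<n)$ is $a_i\sigma_{i+1}$. By Lemma \ref{lemScalar}, the coefficient of $-s_i$
$(1\le i\le n)$ is
\[
 \lambda_i\frac{\sigma_i+\sigma_{i+1}}2+\frac{\ell_{i-1}-\ell_i}2=\lambda_iT_i .
\]
On the other hand, summing \eqref{xmd} gives
\[
 Ax\md_n=Ax_0-\frac1\kappa\sum_{k=1}^n(A_{k-1}g_{k-1}+a_kU_{k-1})-\sum_{k=1}^na_kS_k .
\]
Here $-s_i$ has coefficient $\lambda_iT_i$, and $-g_i$ has coefficient
$(A_i+a_iT_{i+1})/\kappa=a_i\sigma_{i+1}$, since $A_i=a_i^2/2$. Hence $x\ag=x\md_n$.

Secondly, let $\tilde G:=\kappa G/L$, whose gradient is $\kappa$-Lipschitz. For the
analysis only, put $g_n:=\nabla\tilde G(x\md_n)$, $U_n:=U_{n-1}+a_ng_n$ and
$g:=\nabla\tilde G(x)$. Apply \eqref{smooth} to $\tilde G$ at the pairs $(x\md_k,x)$ with
weights $a_k$ $(0\le k\le n)$, and at the pairs $(x\md_k,x\md_{k-1})$ with weights $A_{k-1}$
$(1\le k\le n)$. Adding and using \eqref{xmd}, we obtain
\[
 A\big[\tilde G(x\md_n)-\tilde G(x)\big]\le
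 \ip{U_n}{x_0-x}-\sum_{k=1}^na_k\ip{g_k}{S_k}-\frac{2C+E}{2\kappa},
\]
where
\[
 C:=\sum_{k=1}^n\ip{g_k}{A_{k-1}g_{k-1}+a_kU_{k-1}},\qquad
 E:=\sum_{k=0}^na_k\|g_k-g\|^2+\sum_{k=1}^nA_{k-1}\|g_k-g_{k-1}\|^2 .
\]
The first sum in $E$ is at least its minimum over $g$, namely
$\sum_ka_k\|g_k\|^2-\|U_n\|^2/A$. After expanding the second sum, the total coefficient of
$\|g_k\|^2$ is $2A_k$ for $k<n$ and $A$ for $k=n$. By \eqref{ak} it equals $a_k^2$ in both
cases. Since $\sum_ka_k^2\|g_k\|^2=\|U_n\|^2-2\sum_ka_k\ip{g_k}{U_{k-1}}$, we conclude that
$E\ge\kappa\|U_n\|^2-2C$. Therefore
\begin{equation}\label{G1}
 A\big[\tilde G(x\ag)-\tilde G(x)\big]\le
 \ip{U_n}{x_0-x}-\tfrac12\|U_n\|^2-\sum_{k=1}^na_k\ip{g_k}{S_k}.
\end{equation}

Thirdly, Lemma \ref{lemScalar} gives
$\sum_{k=1}^n\ip{s_k}{d_k}=\frac12\sum_{k=1}^{n-1}\ell_k\|s_{k+1}-s_k\|^2\ge0$. By \eqref{pk},
\begin{equation}\label{G2}
 \sum_{k=1}^n\lambda_k\ip{s_k}{p_k-x}\le
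 \ip{S_n}{x_0-x}-\tfrac12\|S_n\|^2-\sum_{k=1}^n\lambda_k\ip{s_k}{U_{k-1}}.
\end{equation}
The last sums in \eqref{G1} and \eqref{G2} add up to $\ip{U_n}{S_n}$. The two right sides
thus add up to
\[
 \ip{U_n+S_n}{x_0-x}-\tfrac12\|U_n+S_n\|^2\le\tfrac12\|x_0-x\|^2 .
\]
Multiplying by $L/(\kappa A)=L/(A-1)$ and using $\nabla q_k(p_k)=-Ls_k/\kappa$, we obtain
\eqref{estG}.
\end{proof}

When $G$ is available only on $X$, the classical accelerated recursion used in \cite{OCLP}
can take the place of Procedure \ref{prcG}.

\begin{lem}\label{lemX}
Suppose only that $G$ is convex and differentiable on $X$, with
$G(u')\le G(u)+\ip{\nabla G(u)}{u'-u}+\frac L2\|u'-u\|^2$ for $u,u'\in X$. Let
$\alpha_k=\frac2{k+1}$, $\beta_k=\frac{2k}{n(n+1)}$, $p_0=\bar p_0=x_0$ and
$\bar p_k=(1-\alpha_k)\bar p_{k-1}+\alpha_kp_k$. In stage $k=1,\dots,n$, post
\[
 q_k(x)=\ip{\nabla G(x\md_k)}x+\frac Lk\|x-p_{k-1}\|^2,\qquad
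 x\md_k=(1-\alpha_k)\bar p_{k-1}+\alpha_kp_{k-1}.
\]
Then \eqref{estG} holds with $2(\Theta_n-1)$ replaced by $n(n+1)/2$.
\end{lem}
\begin{proof}
Since $\bar p_k-x\md_k=\alpha_k(p_k-p_{k-1})$, smoothness and convexity give
\[
 G(\bar p_k)\le(1-\alpha_k)G(\bar p_{k-1})+\alpha_kG(x)
 +\alpha_k\ip{\nabla G(x\md_k)}{p_k-x}+\tfrac{L\alpha_k^2}2\|p_k-p_{k-1}\|^2 .
\]
Hence $V_k:=\frac{k(k+1)}2[G(\bar p_k)-G(x)]$ satisfies
\begin{align*}
 V_k-V_{k-1}&\le k\ip{\nabla G(x\md_k)}{p_k-x}+L\|p_k-p_{k-1}\|^2\\
 &=k\ip{\nabla q_k(p_k)}{p_k-x}+L\|p_{k-1}-x\|^2-L\|p_k-x\|^2 .
\end{align*}
Sum over $k$ and note that $\bar p_n=x\ag$.
\end{proof}

\begin{lem}\label{lemF}
Let $x\in X$. Procedure \ref{prcF} has the following properties.
\begin{enumerate}
\item[a)] With the UCO weights, $B=I$, $b=0$ and an $M$-Lipschitz $F$,
\[
 F(Kx\ag)-F(Kx)\le Q_F(x)+\frac{\rho\|x_0-x\|_H^2+M^2/\rho}{2(2N+1)} .
\]
\item[b)] With the AECCO weights, for every $w\in\operatorname{dom}F$ with $Bw-Kx=b$,
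\[
 F(w\ag)-F(w)+\rho N\|Bw\ag-Kx\ag-b\|^2\le Q_F(x)+\frac{\rho\|x_0-x\|_H^2}{4N}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
In part a) put $w=Kx$. Let $v_t:=Bw_t-b$. The optimality condition of the $w$-step gives
$F(w_t)-F(w)\le\rho\ip{\zeta_{t-1}-v_t}{v_t-Kx}$. Moreover,
\[
 -mQ_F(x)=\rho\sum_{t=0}^N\omega_t\big[\ip{\xi_t-Kp_t}{Kp_t-Kx}+\ip{z_t-p_t}{p_t-x}_P\big].
\]
In any semi-inner product, the point $u^+=u+\omega(p-u)$ satisfies
\[
 2\omega\ip{u-p}{p-v}=\|u-v\|^2-\|u^+-v\|^2-\omega(2-\omega)\|u-p\|^2 .
\]
Apply this with $v=Kx$ to $(u,p,\omega)=(\xi_t,Kp_t,\omega_t)$ and $(\zeta_{t-1},v_t,2)$.
Apply it also in $\ip\cdot\cdot_P$, with $v=x$, to $(z_t,p_t,\omega_t)$. The squares
telescope along $\xi_0,\zeta_0,\xi_1,\dots,\zeta_N$ and along $z_0,\dots,z_{N+1}$. Dropping
nonpositive terms, we obtain
\begin{equation}\label{F1}
\begin{aligned}
 &2\sum_{t=1}^N[F(w_t)-F(w)]-mQ_F(x)\\
 &\qquad\le\frac\rho2\Big[\|x_0-x\|_H^2-\|\zeta_N-Kx\|^2
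 -\omega_N(2-\omega_N)\|Kp_N-\xi_N\|^2\Big].
\end{aligned}
\end{equation}
We also have
\begin{equation}\label{F2}
 \omega_tKp_t=\zeta_t+(\omega_t-1)\xi_t\quad(t\ge0),\qquad\zeta_{t-1}+\xi_t=2v_t\quad(t\ge1).
\end{equation}

In part a), summing \eqref{F2} gives $mKx\ag=2\sum_tw_t+\zeta_N$. By convexity,
$mF(Kx\ag)\le2\sum_tF(w_t)+F(\zeta_N)$. The claim follows from \eqref{F1} and
\[
 F(\zeta_N)-F(Kx)\le M\|\zeta_N-Kx\|\le\frac\rho2\|\zeta_N-Kx\|^2+\frac{M^2}{2\rho}.
\]
In part b), $\omega_N=1$ and $\zeta_N=Kp_N$, so \eqref{F2} gives
$mKx\ag=2\sum_tv_t+Kp_N-\xi_N$. Thus $\|Kp_N-\xi_N\|=2N\|Bw\ag-Kx\ag-b\|$. Divide
\eqref{F1} by $2N$ and use the convexity of $F$.
\end{proof}

\subsection{Convergence results for UCO problems}
From now on we write
\[
 E_n:=\frac{LR^2}{2(\Theta_n-1)}<\frac{LR^2}{(n+1)^2}.
\]
If the procedure of Lemma \ref{lemX} is used, then Theorems \ref{thmUCO}--\ref{thmAECCO}
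hold, with the same proofs, for $E_n=2LR^2/(n(n+1))$.

\begin{thm}\label{thmUCO}
For $n\ge1$ and $N\ge0$, MADMM with $\rho=M/R_\chi$ satisfies
\begin{equation}\label{newUCO}
 f(x\ag)-f^*\le E_n+\frac{MR_\chi}{2N+1}.
\end{equation}
\end{thm}
\begin{proof}
Add Lemmas \ref{lemG} and \ref{lemF}\,a) at $x=x^*$. Then use $\|x_0-x^*\|_H\le R_\chi$ and
$Q_G(x^*)+Q_F(x^*)\le0$ from Proposition \ref{proGap}.
\end{proof}

We make two comparisons with \eqref{oldUCO}. Firstly, for $n=N=t$, the first term is
reduced by a factor greater than $2$, and the second by a factor of at least
$2(2t+1)/(t+1)$, which tends to $4$. This choice may use $2t$ $x$-steps. Secondly, there is
a gain even with no additional $x$-steps. Take $N=\lceil(t-1)/4\rceil$ and $n=t-N$. Then
$2N+1\ge(t+1)/2$ and $(n+1)^2\ge(3t+2)^2/16>t(t+1)/2$. So \eqref{newUCO} is smaller than
\eqref{oldUCO} for every $t\ge1$, with at most $t$ $x$-steps, about $3t/4$ gradients and
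about $t/4$ $w$-steps.

The framework also allows products with $K$ to have a budget of their own.

\begin{thm}\label{thmThree}
Let $n\ge1$ and $N,J\ge0$. With $n$ gradients, $N$ $w$-steps, $J+1$ products with $K$, $J$
products with $K^*$ and at most $n+N+J$ projections onto $X$, one can compute $x\ag\in X$
such that
\[
 f(x\ag)-f^*\le E_n+\frac{MR_K}{2N+1}+\frac{M(\|K\|R+R_K)}{2J+1}.
\]
\end{thm}
\begin{proof}
Let $D:=\|K\|R+R_K$. Run Algorithm \ref{algM} in the variable $(x,v)\in X\times\cW$, from
$(x_0,Kx_0)$, with three procedures. The first is Procedure \ref{prcG}, acting on $x$. The
second is Procedure \ref{prcF} for $F$, with the operator $(x,v)\mapsto v$, budget $N$,
$P=0$ and $\rho=M/R_K$. The third is Procedure \ref{prcF} for $M\|\cdot\|$, whose proximal
mapping is explicit, with the operator $(x,v)\mapsto Kx-v$, budget $J$, $\rho=M/D$ and
\[
 \|(x,v)\|_H^2:=D\Big(\frac{\|K\|}R\|x\|^2+\frac1{R_K}\|v\|^2\Big)
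 \ge(\|K\|\|x\|+\|v\|)^2\ge\|Kx-v\|^2 .
\]
The last two procedures use the UCO weights. The $H$-distance from the initial point to
$(x^*,Kx^*)$ is at most $D$. Applying Proposition \ref{proGap} and Lemmas \ref{lemG} and
\ref{lemF}\,a) at this point, we find that
\[
 G(x\ag)+F(v\ag)+M\|Kx\ag-v\ag\|-f^*
\]
obeys the stated bound. This quantity is at least $f(x\ag)-f^*$, because $F$ is
$M$-Lipschitz. The Hessian in each $x$-step is block diagonal, with a positive multiple of
the identity in each block. The step is thus one projection onto $X$ and an explicit
update of $v$. The count of products follows from \eqref{gradq}, with one more for $Kx_0$.
\end{proof}

We may assume $R_K\le\|K\|R$. Table \ref{tab} lists the resulting complexities. The ratio
$R_K/(\|K\|R)$ can be arbitrarily small, for instance when $K$ is a difference operator and
$x_0-x^*$ varies slowly.

\begin{table}[ht]
\centering
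\caption{Orders of the operation counts for UCO at accuracy $\varepsilon$, where
$\mathsf g=R\sqrt{L/\varepsilon}$, $\mathsf w=MR_K/\varepsilon$ and
$\mathsf k=M\|K\|R/\varepsilon$. For AADMM, read diameters in place of $R,R_K,M$.}
\label{tab}
\medskip
\begin{tabular}{lccl}
\hline
Method & Gradients & $w$-steps & Operations with $K$\\\hline
AADMM, $\chi=0$ \cite{OCLP} & $\mathsf g+\mathsf w$ & $\mathsf g+\mathsf w$ & $\mathsf g+\mathsf w$ least squares steps\\
AADMM, $\chi=1$ \cite{OCLP} & $\mathsf g+\mathsf k$ & $\mathsf g+\mathsf k$ & $\mathsf g+\mathsf k$ products\\
Sliding \cite{LO} & $\mathsf g$ & $\mathsf g+\mathsf k$ & $\mathsf g+\mathsf k$ products\\
Theorem \ref{thmUCO}, $\chi=0$ & $\mathsf g$ & $\mathsf w$ & $\mathsf g+\mathsf w$ least squares steps\\
Theorem \ref{thmThree} & $\mathsf g$ & $\mathsf w$ & $\mathsf k$ products\\\hline
\end{tabular}
\end{table}

\subsection{Convergence results for AECCO problems}
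We turn to general $B$, $b$ and $F$. Let $r\ag:=Bw\ag-Kx\ag-b$.

\begin{thm}\label{thmAECCO}
For $n,N\ge1$ and any $\rho>0$, MADMM satisfies
\begin{equation}\label{newAECCO}
 G(x\ag)+F(w\ag)-f^*+\rho N\|r\ag\|^2\le E_n+\frac{\rho R_\chi^2}{4N}.
\end{equation}
In particular, if $\rho=M/R_\chi$, then
\begin{equation}\label{newgap}
 \operatorname{gap}_M(w\ag,x\ag)\le E_n+\frac{MR_\chi}{2N}.
\end{equation}
If \eqref{AECCO} has a Lagrange multiplier $y^*$, then for any $\rho>0$,
\begin{equation}\label{newfeas}
 \|r\ag\|\le\sqrt{\frac{E_n}{\rho N}}+\frac{R_\chi}{2N}+\frac{\|y^*\|}{\rho N}.
\end{equation}
\end{thm}
\begin{proof}
Adding Lemmas \ref{lemG} and \ref{lemF}\,b) at $(w^*,x^*)$ and using Proposition
\ref{proGap} gives \eqref{newAECCO}. The inequality
$M\|r\ag\|\le\rho N\|r\ag\|^2+M^2/(4\rho N)$ then gives \eqref{newgap}. A multiplier
satisfies $G(x\ag)+F(w\ag)-f^*\ge-\|y^*\|\|r\ag\|$, so
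\[
 \|r\ag\|^2\le\frac{\|y^*\|}{\rho N}\|r\ag\|+\frac{E_n}{\rho N}+\frac{R_\chi^2}{4N^2}.
\]
Solving this quadratic inequality yields \eqref{newfeas}.
\end{proof}

For $\rho=1$ and $n=N=t$, the primal and feasibility residuals are at most
\[
 \frac{LR^2}{(t+1)^2}+\frac{R_\chi^2}{4t}\qquad\text{and}\qquad
 \frac{\sqrt LR}{(t+1)\sqrt t}+\frac{R_\chi+2\|y^*\|}{2t},
\]
which improves every term of \eqref{oldAECCO}. This choice needs no estimate of the
distances or of $y^*$.

\section{Lower complexity bounds}
We now show that \eqref{newUCO} and \eqref{newgap} cannot be improved for $\chi=0$. Fix
$n,N\ge1$ and $\Lambda>R_K/R$, and put $\bar R^2:=R^2-R_K^2/\Lambda^2$. Let
$\cE=\mathbb R^{n+3N+4}$, $\cX=\cE^{n+2}$ and $\cW=\cY=\cE^2$, and write
$x=(x^0,\dots,x^n,z)$. The data known to the method are $x_0=0$, $B=I$, $b=0$ and
\[
 Kx=(\Lambda z,0),\qquad X=\{x:\ \|x^k\|\le r_k\ (0\le k\le n),\ \|z\|\le R_K/\Lambda\},
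\]
with radii $r_k$ specified below. Only the directions defining $G$ and $F$ are hidden.

\subsection{The smooth component}
The function is of the type introduced by Drori \cite{Dro} and developed in
\cite{DTay,JDR}. We place each hidden direction in its own block, so that $X$ can be
disclosed. With $a_k$, $A$ and $\kappa$ as before, let
\[
 h_{k+1}=\Big(1-\frac1{a_k}\Big)h_k,\qquad\gamma_k=\sqrt{\frac{Lh_k}{a_k}},\qquad
 r_k=\frac{\kappa h_k}{\gamma_k},\qquad\Sigma=\sum_{k=0}^na_kh_k .
\]
Choose $h_0>0$ so that $\sum_{k=0}^nr_k^2=\kappa^2\Sigma/L$ equals $\bar R^2$. For unit
vectors $e_0,\dots,e_n\in\cE$, define
\begin{equation}\label{hardG}
 G(x)=\max_{\alpha\ge0,\ \sum_k\alpha_k=1}\ \sum_{k=0}^n
 \Big[\alpha_k\big(h_k-\gamma_k\ip{x^k}{e_k}\big)-\frac{\alpha_k^2h_k}{2a_k}\Big].
\end{equation}
In the variable $g=(-\alpha_0\gamma_0e_0,\dots,-\alpha_n\gamma_ne_n,0)$, the quadratic term
is $\|g\|^2/(2L)$. So $G$ is the conjugate of a $1/L$-strongly convex function. It is
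convex, and its gradient, which is the maximizing $g$, is $L$-Lipschitz.

\begin{lem}\label{lemHardG}
The function \eqref{hardG} has the following properties.
\begin{enumerate}
\item[a)] If $j<n$ and $x^k\perp e_k$ for all $k\ge j$, then $G(x)$ and $\nabla G(x)$ are
determined by $x$ and $e_0,\dots,e_j$.
\item[b)] Every $x^*\in X$ with blocks $r_ke_k$ $(0\le k\le n)$ minimizes $G$ over $X$. If
$x^n\perp e_n$, then $G(x)-G(x^*)\ge L\bar R^2/(2(\Theta_n-1))$.
\end{enumerate}
\end{lem}
\begin{proof}
a) The derivative of the maximand in $\alpha_j$ is $h_j(1-\alpha_j/a_j)\ge h_{j+1}$. If
$k>j$ and $\alpha_k>0$, the derivative in $\alpha_k$ is less than $h_k\le h_{j+1}$, so
moving mass from $k$ to $j$ increases the maximand. The maximizer is therefore supported
on $\{0,\dots,j\}$.

b) At $x^*$ the maximand is $\sum_kh_k[\alpha_k/A-\alpha_k^2/(2a_k)]$. It is maximized by
$\alpha^*_k=a_k/A$, so $G(x^*)=\Sigma/(2A^2)$. For $x\in X$ we have $\ip{x^k}{e_k}\le r_k$,
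and the choice $\alpha=\alpha^*$ shows that $G(x)\ge G(x^*)$.

Next, $a_k^2=2A_k$ implies $2A_kh_{k+1}-2A_{k-1}h_k=a_kh_k$ for $k<n$. Summing gives
$\Sigma=(2A_{n-1}+a_n)h_n=(2A-a_n)h_n$. If $x^n\perp e_n$, the choice $\alpha_n=1$ and the
relation $a_n^2=A$ yield $G(x)\ge h_n(1-\frac1{2a_n})=\Sigma/(2A)$. Hence
$G(x)-G(x^*)\ge\kappa\Sigma/(2A)=L\bar R^2/(2(A-1))$.
\end{proof}

\subsection{The nonsmooth component}
We use a chain whose links alternate between $F$ and the range of $K$. Alternating chains
appear in \cite{WS}, and the factor $1/(2N+1)$ is familiar from linear equations
\cite{Nem}. For orthonormal $u_1,\dots,u_{N+1}\in\cE$, the vectors
\[
 \nu_{2i-1}=\frac{(u_i,u_i)}{\sqrt2},\quad\nu_{2i}=\frac{(u_i,-u_i)}{\sqrt2}
 \quad(1\le i\le N),\qquad\nu_{2N+1}=(u_{N+1},0)
\]
are orthonormal in $\cW$. Fix $\mu\in(0,1]$, and let $\Pi$ be the orthogonal projector onto
the span of the mutually orthogonal vectors
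\[
 \phi_0=\nu_1,\qquad\phi_i=\nu_{2i+1}-\nu_{2i}\quad(1\le i<N),\qquad
 \phi_N=\nu_{2N+1}/\mu-\nu_{2N}.
\]
With $\delta=R_K/\sqrt{2N+\mu^2}$ and a constant $M'>0$, define
\begin{equation}\label{hardF}
 w^*=\delta(\nu_1+\dots+\nu_{2N}+\mu\nu_{2N+1}),\qquad F(w)=M'\|\Pi(w-w^*)\| .
\end{equation}
Then $F$ is convex and $M'$-Lipschitz, and $\Pi w^*=\delta\phi_0$. Moreover,
$w^*=(\Lambda z^*,0)$ for some $z^*$ with $\|z^*\|=R_K/\Lambda$.

\begin{lem}\label{lemHardF}
The function \eqref{hardF} has the following properties.
\begin{enumerate}
\item[a)] If $1\le j\le N$ and both components of $\zeta$ are orthogonal to
$u_j,\dots,u_{N+1}$, then the solution $w$ of \eqref{wstep} and $F(w)$ are determined by
$\zeta$, $\rho$ and $u_1,\dots,u_j$.
\item[b)] If $w\perp\nu_{2N+1}$, then for every $x$,
\[
 \delta\le\sqrt{2N+\mu^{-2}}\,\|\Pi(w-w^*)\|+\sqrt{2N}\,\|w-Kx\| .
\]
\end{enumerate}
\end{lem}
\begin{proof}
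a) Put $\pi=\Pi\zeta-\delta\phi_0$. Then $w=\zeta-\min\{1,M'/(\rho\|\pi\|)\}\pi$ (with
$w=\zeta$ if $\pi=0$) and $F(w)=M'\max\{0,\|\pi\|-M'/\rho\}$. Since $\zeta\perp\phi_i$ for
$i\ge j$, the vector $\pi$ is determined by $\zeta$ and $\phi_0,\dots,\phi_{j-1}$. These
involve only $u_1,\dots,u_j$.

b) Let $\psi:=\sum_{i=0}^N\phi_i=\psi_0+\nu_{2N+1}/\mu$, where
$\psi_0=(0,\sqrt2\sum_{i\le N}u_i)$. We have $\ip\psi{w^*}=\delta$ and $\psi_0\perp Kx$, so
$\delta=\ip\psi{w^*-w}+\ip{\psi_0}{w-Kx}$. The claim follows from $\Pi\psi=\psi$,
$\|\psi\|^2=2N+\mu^{-2}$ and $\|\psi_0\|^2=2N$.
\end{proof}

\subsection{The minimax error}
\begin{thm}\label{thmExact}
For all $L,R,R_K,M>0$ and $n,N\ge1$, the minimax error of Definition \ref{defMethod} equals
\[
 \frac{LR^2}{2(\Theta_n-1)}+\frac{MR_K}{2N+1}\ \text{ for UCO},\qquad
 \frac{LR^2}{2(\Theta_n-1)}+\frac{MR_K}{2N}\ \text{ for AECCO}.
\]
In both cases MADMM with $\chi=0$ and $\rho=M/R_K$ is an optimal method.
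\end{thm}
\begin{proof}
The upper bounds are Theorems \ref{thmUCO} and \ref{thmAECCO}. For the lower bounds, take
$\mu=1$ and $M'=M$ for UCO, and take any $\mu\in(0,1]$ and
$M'=M\sqrt{(2N+\mu^{-2})/(2N)}$ for AECCO. Consider any $(n,N)$-method. By adding unused
calls, we may assume that it exhausts both budgets. We choose the hidden vectors as it runs.

At gradient call number $j+1$ $(0\le j<n)$, choose $e_j$ orthogonal to the blocks $x^j$ of
all gradient queries so far, including the current one. At $w$-step number $j$
$(1\le j\le N)$, choose $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to both components of
all queries $\zeta$ so far, including the current one. Answer as prescribed by part a) of
Lemmas \ref{lemHardG} and \ref{lemHardF}. When the method outputs $x$ (and $w$), choose
$e_n$ and $u_{N+1}$ by the same rules, requiring in addition that $x^n\perp e_n$ and
$w\perp\nu_{2N+1}$. For UCO we set $w=Kx$ here. The dimension of $\cE$ permits all these
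choices. Each hidden vector is orthogonal to the relevant parts of all earlier queries, so
every answer is correct for the final $G$ and $F$.

The point $x^*=(r_0e_0,\dots,r_ne_n,z^*)$ minimizes $G$ over $X$, and $Kx^*=w^*$ minimizes
$F$. Thus $(w^*,x^*)$ is optimal, with $f^*=G(x^*)$, $\|x^*\|=R$ and $\|Kx^*\|=R_K$. By part
b) of the two lemmas,
\begin{equation}\label{lower}
\begin{aligned}
 f(x)-f^*&\ge\frac{L(R^2-R_K^2/\Lambda^2)}{2(\Theta_n-1)}+\frac{MR_K}{2N+1}
 &&\text{for UCO},\\
 \operatorname{gap}_M(w,x)&\ge\frac{L(R^2-R_K^2/\Lambda^2)}{2(\Theta_n-1)}
 +\frac{MR_K}{\sqrt{2N(2N+\mu^2)}}&&\text{for AECCO}.
\end{aligned}
\end{equation}
Letting $\Lambda\to\infty$ and $\mu\to0$ completes the proof.
\end{proof}

We add three remarks. Firstly, the hard instances have a compact $X$ and the multiplier
$y^*=0$. Assuming compactness or a saddle point therefore does not change the minimax
error.

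Secondly, suppose that the class is specified by $\|K\|\le\Lambda$ in place of $R_K$. Take
$R_K=s\Lambda R$ in \eqref{lower}, where $s=(\sqrt5-1)/2$, so that $1-s^2=s$. As $\mu\to0$,
the lower bounds become $s$ times the bounds \eqref{newUCO} and \eqref{newgap} for $\chi=1$
and $\|K\|=\Lambda$. Hence MADMM with $\chi=1$ is optimal for that class within the factor
$1/s<1.62$.

Thirdly, the result extends to $G(x)+\sum_iF_i(K_ix)$, where $F_i$ is $M_i$-Lipschitz, has
its own budget $N_i\ge1$, and $\|K_i(x_0-x^*)\|\le R_i$. The minimax error is then
$LR^2/(2(\Theta_n-1))+\sum_iM_iR_i/(2N_i+1)$. For the upper bound, run one copy of
Procedure \ref{prcF} for each $i$ and add the estimates. For the lower bound, enlarge $\cE$,
give each $F_i$ its own block $z$ and its own function \eqref{hardF}, and take
$\bar R^2=R^2-\sum_iR_i^2/\Lambda^2$.

\section{Conclusion}
We have determined the minimax error of the UCO and AECCO problems for every number of
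gradients and $w$-steps. It is the sum of one term for each oracle, and it is attained by
running an optimized gradient procedure and an over-relaxed ADMM procedure on separate
partitions of one interval. For UCO, the same framework gives the optimal order of
$w$-steps without least squares subproblems. The results are theoretical, and we report no
numerical experiments. We leave open the exact constants when $G$ is smooth only on $X$,
when $\|K\|$ is bounded instead of $R_K$, and when $x$-steps are also charged.

\end{document}
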